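\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}

\begin{document}

\title{Counting the Local Solutions of Finite Horizon Problems with Bilateral State Constraints and Polynomial Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Huong, Yao, and Yen concluded that a scalar discounted control problem with a linear payoff and bilateral state constraints has at most two local solutions, whatever its five parameters are. We study how far such a bound extends when the payoff of the state is a polynomial of degree $d$. For time-independent payoffs, the largest possible number of strict $W^{1,1}$ local solutions is $d^2/8+O(d)$. For payoffs polynomial in both time and state, there can be $2^{\lfloor (d-1)/2\rfloor^2}$ of them. Their number is nevertheless bounded in terms of $d$ alone: by $2^{O(d^8)}$, and by $2^{O(d^3\log d)}$ without discounting. These bounds also hold for disjoint wells, that is, open sets of trajectories on which the least cost is lower than on the boundary. With two state variables finiteness fails: an explicit time-dependent payoff of degree seven, with no discount and no control term, has infinitely many disjoint wells and infinitely many locally optimal values.

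\medskip
\noindent{\bf Keywords:} Bilateral state constraint, number of local solutions, polynomial payoff, bang arc, turnpike, Pfaffian function.

\medskip
\noindent{\bf 2020 Mathematics Subject Classification:} 49K15, 49J15, 14P15.
\end{quote}

\section{Introduction}

Necessary optimality conditions are most useful when they leave a short list of candidates. Any such list must contain all the local solutions, so one would like to know how many of these a problem can have.

Huong, Yao, and Yen \cite{HYY} used the maximum principle to analyze the maximization of $\int_{t_0}^Te^{-\lambda t}(x+u)\,dt$ subject to $\dot x=-au$, $x(t_0)=x_0$, $|u|\le1$, and $|x|\le1$. They concluded that there are at most two local solutions, uniformly in the parameters, and all their candidates have at most three arcs. That problem is convex, so at most one of its local solutions can be strict. The count becomes a substantial question when the payoff is not concave, as in growth models with increasing returns.

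Scalar problems that are linear in the control have been treated by Green's theorem since Miele \cite{Miele}. In economics this led to the most rapid approach paths of Spence and Starrett \cite{SS} and the nearest feasible paths of Sethi \cite{Sethi}. For analytic single-input systems in the plane, Sussmann \cite{Sussmann} obtained local bounds on the number of arcs needed for time-optimality. For generic systems in higher dimensions, see Boarotto and Sigalotti \cite{BS}. These works describe individual trajectories rather than count local solutions. Exponentially many local minima are known for structured feedback design in growing state dimension (see \cite{DFL}). We know of no earlier bound, in terms of the degree of the data, for the problems considered here.

In the present paper we keep the control system of \cite{HYY} and replace the term $x$ of the payoff by a polynomial $F$ of degree at most $d$. If $F$ does not depend on time, strict local solutions still have at most three arcs, and their largest possible number is $d^2/8+O(d)$ (Theorem~\ref{thm:aut}). If $F$ depends on time, that number lies between $2^{\lfloor(d-1)/2\rfloor^2}$ and $2^{O(d^8)}$ (Theorem~\ref{thm:gen}). The upper bound does not involve the horizon, the speed $a$, the discount rate, or the coefficients of $F$. For two copies of the system, one payoff of degree seven already has infinitely many local solutions, lying in disjoint wells and having different costs (Theorem~\ref{thm:two}). We do not claim that these last solutions are strict.

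The upper bounds rest on one observation. In characteristic coordinates, a bang arc of a local solution is a zero of a function whose partial derivatives are all nonnegative there. A later arc of the same kind is a zero whose coordinates are all larger. A regular zero set of bounded complexity cannot contain a long chain of such points.

Several of our tools are borrowed. Turnpikes, antiturnpikes, and second-order tests between switchings belong to the planar theory \cite{Sussmann}. The comparison of tents in Proposition~\ref{prop:structure} adapts the superadditivity argument of \cite{HYY}. The persistence of isolated minimizers is used as in Kohn and Sternberg \cite{KS}, and the lattice argument as in Topkis \cite{Topkis}. Separating local minimizers by a winding number is also a classical device.

Section~\ref{sec:back} contains the definitions and the results we quote. Sections~\ref{sec:one} and~\ref{sec:two} treat one and two state variables, respectively. Section~\ref{sec:concl} records what remains open.

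\section{Background Materials}\label{sec:back}

\subsection{Notations and Definitions}

We write $x\vee y$ and $x\wedge y$ for the pointwise maximum and minimum. Inequalities between vectors are componentwise. A finite subset of $\R^n$ is a \emph{chain} if it can be listed so that every coordinate increases strictly.

Let $F(t,x)$ be a real polynomial of total degree at most $d$. Given $a>0$, $\lambda\ge0$, $\beta\ge0$, $T>t_0$, and $x_0\in[-1,1]$, the problem $(FP)$ is
\begin{equation}\label{cost}
\mbox{Minimize}\quad J=\int_{t_0}^T\big[-e^{-\lambda t}\big(F(t,x(t))+\beta u(t)\big)\big]\,dt
\end{equation}
over absolutely continuous $x$ and measurable $u$ such that
\begin{equation}\label{system}
\dot x=-au\ \mbox{ and }\ |u|\le1\ \mbox{ a.e.},\qquad x(t_0)=x_0,\qquad -1\le x\le1.
\end{equation}
The problem of \cite{HYY} has $F=x$, $\beta=1$, and $a>\lambda>0$.

The trajectory determines the control. So we identify the feasible processes with the set $\X$ of $a$-Lipschitz functions $x:[t_0,T]\to[-1,1]$ with $x(t_0)=x_0$. Topological notions in $\X$ refer to the uniform norm.

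\begin{Definition}
A trajectory $\bar x\in\X$ is a \emph{local solution} if there is $\delta>0$ such that $J(\bar x)\le J(x)$ for all $x\in\X$ with $\|x-\bar x\|_{W^{1,1}}:=\int_{t_0}^T|\dot x-\dot{\bar x}|\,dt\le\delta$. It is \emph{strict} if $\delta$ can be chosen so that equality holds only for $x=\bar x$.
\end{Definition}

\begin{Definition}
A \emph{well} is a nonempty open set $O\subset\X$ such that every minimizer of $J$ on the closure $\overline O$ belongs to $O$.
\end{Definition}

Let $N(d)$ be the supremum of the number of strict local solutions of $(FP)$, over all parameters and all $F$ of degree at most $d$. Let $N_0(d)$ be the same supremum over those $F$ that do not depend on $t$.

\subsection{Three Results from Real Geometry}

The first result is Khovanskii's bound for Pfaffian functions, specialized to exponentials.

\begin{Theorem}[{see \cite{Kh} and \cite[Section~3]{GV}}]\label{thm:Kh}
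Let $f_1,\dots,f_k$ be polynomials of degree at most $D\ge1$ in $z\in\R^n$ and in $r\ge0$ exponentials of linear forms of $z$.
\begin{itemize}
\item[\rm(i)] Their common zero set has at most $2^{r^2}(CnD)^{n+r}$ connected components, where $C$ is an absolute constant.
\item[\rm(ii)] A set obtained by prescribing the sign ($+$, $-$, or $0$) of each $f_i$ has at most $C(n,r,k)D^{n+r}$ connected components.
\end{itemize}
\end{Theorem}

The second is the parametric Sard theorem \cite[Chapter~2]{GP}: if $0$ is a regular value of a smooth map $(z,c)\mapsto H(z,c)$, then it is a regular value of $H(\cdot,c)$ for almost every $c$. The third is the curve selection lemma \cite{Loj}: a non-isolated point of a real analytic set is the origin of a nonconstant analytic curve in that set.

\section{Optimal Control Problems with One State Variable}\label{sec:one}

\subsection{Solution Existence}

Put $V=F-\lambda\beta x/a$ and $b=\beta e^{-\lambda T}/a$. Integration by parts shows that $-J$ differs by a constant from
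\[
\Phi(x)=\int_{t_0}^Te^{-\lambda t}V(t,x(t))\,dt-b\,x(T).
\]
The functional $\Phi$ is continuous on the compact set $\X$. Hence every well contains a local solution. Moreover,
\begin{equation}\label{modular}
\Phi(x\vee y)+\Phi(x\wedge y)=\Phi(x)+\Phi(y).
\end{equation}
For $c\in\R^3$, put $F_c=F+c_0x+c_1tx+c_2x^2$.

\begin{Lemma}\label{lem:persist}
A well $O$ remains a well after a sufficiently small change of $\lambda$, $\beta$, and the coefficients of $F$. For almost every small $c$, it contains a strict local solution of the problem with payoff $F_c$. The same holds for almost every small $c_0$ if $c_1=c_2=0$.
\end{Lemma}

\begin{proof}
The inequality $\max_{\overline O}\Phi>\sup_{\partial O}\Phi$ survives uniformly small changes of $\Phi$. This proves the first claim.

Let $\Phi_c$ correspond to $F_c$. The function $v(c)=\max_{\overline O}\Phi_c$ is convex, so $\partial v/\partial c_0$ exists almost everywhere, in $\R^3$ and also on the $c_0$-axis. Where it exists, it equals $\int e^{-\lambda t}x\,dt$ for every maximizer $x$. Take a ball in $O$ centered at a maximizer $x$, and let $y$ be a maximizer in this ball. Then $x\vee y$ and $x\wedge y$ lie in the ball, and they are maximizers by \eqref{modular}. Their integrals against $e^{-\lambda t}$ therefore agree, so $x=y$.
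\end{proof}

\subsection{Necessary Optimality Conditions}

From now on, except in Proposition~\ref{prop:many}, we rescale time so that $a=1$. Put
\[
P=V_x,\qquad g=e^{-\lambda t}P.
\]
If $y\ge x$ and $y(T)=x(T)$, then $\Phi(y)-\Phi(x)$ is the integral of $g$ over the region between the two graphs. The sign of $b$ is not used in this subsection. So we may apply the reflection $x\mapsto-x$, which replaces $g$ by $-g(t,-x)$ and $b$ by $-b$.

Suppose $P\not\equiv0$, and let $\Gamma$ be the zero set of $(1-x^2)P$ in $[t_0,T]\times[-1,1]$. Let $R$ be the product of the distinct irreducible factors $R_i$ of $(1-x^2)P$ that depend on $x$. The following times in $[t_0,T]$ are called \emph{special}:
\begin{itemize}
\item $t_0$, $T$, and the roots of the factors of $P$ that depend only on $t$;
\item the times of the common zeros of $R$ and $R_x$;
\item the times of the common zeros of $R_i$ and $\partial_tR_i\pm\partial_xR_i$, whenever the latter polynomial is not zero.
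\end{itemize}
By B\'ezout's theorem there are $O(d^2)$ special times. The open intervals between consecutive ones are called \emph{slabs}.

Over a slab, $\Gamma$ is a disjoint union of at most $d+1$ analytic graphs $x=\gamma(t)$, called \emph{branches}. A branch is either \emph{slow}, with $|\dot\gamma|<1$ throughout, or \emph{fast}, with $\dot\gamma\ge1$ throughout or $\dot\gamma\le-1$ throughout. Near a branch, $P$ is $(x-\gamma(t))^m$ times a nonvanishing analytic function, for some $m\ge0$. The branch is \emph{attracting} if $(x-\gamma(t))P<0$ at the nearby points with $|x|\le1$ and $x\ne\gamma(t)$.

\begin{Proposition}\label{prop:structure}
Let $P\not\equiv0$, let $\bar x$ be a local solution, and let $\tau$ be a nonspecial time. On each side of $\tau$ there is an interval adjacent to $\tau$ on which $\bar x$ has constant slope $1$, has constant slope $-1$, or follows a slow attracting branch.
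\end{Proposition}

\begin{proof}
A modification on a short interval is small in $W^{1,1}$, so it cannot increase $\Phi$. There are four cases.

\smallskip
{\bf Case 1:} \emph{$g$ does not change sign near $(\tau,\bar x(\tau))$ in the strip $|x|\le1$.} Say $g\ge0$. Then $g>0$ almost everywhere nearby. So on a short interval around $\tau$, $\bar x$ is the largest feasible function with its end values. This function is the minimum of the constant $1$ and two lines of slopes $\pm1$, and the claim follows.

It also follows that $\bar x$ has slopes $\pm1$ and at most one corner on any subinterval of a slab on which it avoids $\Gamma$. Indeed, $\bar x$ is concave there if $g>0$ along it, and convex if $g<0$.

In the remaining cases the point lies on a branch $\gamma$ with $|\gamma|<1$ and $m$ odd. By the preceding remark, it suffices to describe the contact set $\{\bar x=\gamma\}$ near $\tau$.

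\smallskip
{\bf Case 2:} \emph{$\gamma$ is fast.} Then $\bar x-\gamma$ is monotone. The contact set is a point, or an interval on which $\bar x$ has constant slope $1$ or $-1$.

\smallskip
{\bf Case 3:} \emph{$\gamma$ is slow and attracting.} Between two contacts near $\tau$, replacing $\bar x$ by $\gamma$ increases $\Phi$ unless they already coincide. So the contact set near $\tau$ is a point or an interval.

\smallskip
{\bf Case 4:} \emph{$\gamma$ is slow and not attracting.} We show that $\tau$ is an isolated contact. Otherwise there are contacts $\tau+h_n\to\tau$, and we may assume $h_n>0$, the other side being symmetric. Put $v=\dot\gamma(\tau)$. A subsequence of the functions $s\mapsto h_n^{-1}(\bar x-\gamma)(\tau+h_ns)$ converges uniformly on $[0,2]$. Its limit $y$ has slopes in $[-1-v,1-v]$, and $y(0)=y(1)=0$. By reflection, assume $y(2)\ge0$.

Near our point, $e^{-\lambda t}[V(t,x)-V(t,\gamma(t))]$ equals $(x-\gamma(t))^{m+1}$ times a positive continuous function, and $m+1$ is even. Compare $\bar x$ on $[\tau,\tau+2h_n]$ with the largest feasible function having the same end values. In the limit we get
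\begin{equation}\label{blowup}
\int_0^2y^{m+1}\ge\int_0^2(y^+)^{m+1},\qquad y^+(s)=\min\{(1-v)s,\ y(2)+(1+v)(2-s)\}.
\end{equation}

Let $\sigma\ge1$ be the last zero of $y$. On an excursion from zero of length $\ell$ and of either sign, $|y|$ lies under a tent of base $\ell$ and height $(1-v^2)\ell/2$. The $(m+1)$st power of this tent has integral $\kappa\ell^{m+2}$, where $\kappa>0$ depends only on $v$ and $m$. Hence
\[
\int_0^\sigma y^{m+1}\le\kappa\big(1+(\sigma-1)^{m+2}\big)\le\kappa\sigma^{m+2},
\]
and the last inequality is strict if $\sigma>1$. Let $\tilde y$ be the positive tent on $[0,\sigma]$, continued by $y$ on $[\sigma,2]$. Then $0\le\tilde y\le y^+$, and if $\sigma=1$ then $\tilde y(1)=0<y^+(1)$. In both cases $\int y^{m+1}<\int(y^+)^{m+1}$, contrary to \eqref{blowup}.
\end{proof}

\begin{Proposition}\label{prop:strong}
Every sufficiently small open ball in $\X$ centered at a strict local solution $\bar x$ is a well.
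\end{Proposition}

\begin{proof}
If $P\equiv0$, then $\Phi$ is affine and $\bar x$ is its only maximizer. Suppose $P\not\equiv0$, and let $\delta$ be as in the definition of strictness. By Proposition~\ref{prop:structure}, finitely many disjoint compact subintervals of slabs cover $[t_0,T]$ up to measure $\delta/4$, with each of them of one of two kinds. On those of the first kind, $\bar x$ has constant slope $\pm1$. On those of the second kind, it follows an attracting branch and $|\dot{\bar x}|\le1-\theta$, for some $\theta>0$.

Let $y\in\X$ with $\|y-\bar x\|_\infty\le\varepsilon$. On each interval $E$ of the second kind, put $\phi(t)=(\varepsilon-\theta\,{\rm dist}(t,\partial E))\vee0$ and replace $y$ by $(y\wedge(\bar x+\phi))\vee(\bar x-\phi)$. The resulting $y'$ is feasible and lies between $y$ and $\bar x$. For small $\varepsilon$, attraction gives $\Phi(y)\le\Phi(y')$, with equality only if $y'=y$.

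An interval of the first kind contributes at most $2\varepsilon$ to $\|y'-\bar x\|_{W^{1,1}}$, since $y'-\bar x$ is monotone on it. One of the second kind contributes at most $4\varepsilon/\theta$. The uncovered set contributes at most $\delta/2$. So for small $\varepsilon$ we have $\Phi(y)\le\Phi(y')\le\Phi(\bar x)$, and $\Phi(y)=\Phi(\bar x)$ forces $y=\bar x$.
\end{proof}

A \emph{rising} (resp., \emph{falling}) \emph{segment} of a trajectory is a maximal piece of its graph, of positive length, with constant slope $1$ (resp., $-1$). The next lemma contains the first-order conditions we need. Its integrals are taken along the segment.

\begin{Lemma}\label{lem:first}
Consider a segment of a local solution $\bar x$ over $[\tau_0,\tau_1]$, with $\tau_0>t_0$.
\begin{itemize}
\item[\rm(a)] If $\tau_1<T$, then $\int_{\tau_0}^{\tau_1}g\,dt=0$. If, in addition, the segment is rising, then $g\le0$ at its first point and $g\ge0$ at its last point.
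\item[\rm(b)] If $\tau_1=T$ and $|\bar x(T)|<1$, then $\int_{\tau_0}^Tg\,dt=b$.
\end{itemize}
\end{Lemma}

\begin{proof}
By reflection, assume that the segment rises along a line $\ell$. By maximality, the nonincreasing function $\bar x-\ell$ is positive before $\tau_0$ and negative after $\tau_1$. Fix $\tau\in(\tau_0,\tau_1)$, and let $\ell^*$ be the line of slope $-1$ through $(\tau,\bar x(\tau))$. For small $\varepsilon>0$, the trajectories
\[
\bar x\vee\big((\ell+\varepsilon)\wedge\ell^*\big)\qquad\mbox{and}\qquad\bar x\wedge\big((\ell-\varepsilon)\vee\ell^*\big)
\]
are feasible and within $2\varepsilon$ of $\bar x$ in $W^{1,1}$. Divide the changes of $\Phi$ by $\varepsilon$ and let $\varepsilon\to0$. The first trajectory gives $\int_{\tau_0}^\tau g\,dt\le0$. The second gives $\int_\tau^{\tau_1}g\,dt\ge0$ if $\tau_1<T$, and $\int_\tau^Tg\,dt\ge b$ if $\tau_1=T$. Letting $\tau$ tend to the ends proves (a) and one inequality in (b). The trajectory $\bar x\vee(\ell+\varepsilon)$ gives the other.
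\end{proof}

The coordinates $\xi=t+x$ and $\eta=t-x$ are nondecreasing along every trajectory. A rising segment has the form $[\xi_0,\xi_1]\times\{\eta\}$, and the lines $x=\pm1$ are $\xi=\eta\pm2$. Regarding $g$ as a function of $(\xi,\eta)$, put
\begin{gather*}
I(\xi_0,\xi_1,\eta)=\int_{\xi_0}^{\xi_1}g(\xi,\eta)\,d\xi,\qquad I^\pm(\eta)=I(\eta-2,\eta+2,\eta),\\
I^-(\xi_1,\eta)=I(\eta-2,\xi_1,\eta),\qquad I^+(\xi_0,\eta)=I(\xi_0,\eta+2,\eta).
\end{gather*}
Each function is considered on the open set where the lower limit of integration is less than the upper one.

To a rising segment we attach one of these four functions, denoted by $H$, and a point $z$ of its domain. The point is $(\xi_0,\xi_1,\eta)$, with $\xi_0$ omitted if the segment starts on $x=-1$ and $\xi_1$ omitted if it ends on $x=1$. The function $H$ is the one with the corresponding arguments. A segment is \emph{ordinary} if neither of its end times is special.

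\begin{Lemma}\label{lem:second}
Let $P\not\equiv0$. For an ordinary rising segment of a local solution, $H(z)=0$. Unless $H=I^\pm$, also $\nabla H(z)\ge0$.
\end{Lemma}

\begin{proof}
Let $A$ and $B$ be the first and last points of the segment. Lemma~\ref{lem:first} gives $I=0$, $I_{\xi_0}=-g(A)\ge0$, and $I_{\xi_1}=g(B)\ge0$. It remains to show $H_\eta\ge0$.

Suppose that $B$ is not on $x=1$. By Proposition~\ref{prop:structure}, the trajectory after $B$ is a smooth curve $\xi=\xi_1(s)$, where $s\ge\eta$ is the second coordinate. This curve is either falling, so that $\xi_1'=0$, or part of a branch, so that $g(B)=0$. In both cases $g(B)\xi_1'(\eta)=0$.

Put $\xi_0(s)=s-2$ if $A$ is on $x=-1$, and $\xi_0(s)=\xi_0$ otherwise. Leave $A$ along $\xi=\xi_0(s)$ until $s=\eta+\varepsilon$, then rise until the old trajectory is met. This modification is feasible and small in $W^{1,1}$. It changes $\Phi$ by
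\[
-\frac12\int_\eta^{\eta+\varepsilon}I(\xi_0(s),\xi_1(s),s)\,ds.
\]
The integrand vanishes at $s=\eta$ and has derivative $H_\eta(z)$ there. Hence $H_\eta(z)\ge0$.

If $B$ is on $x=1$ and $A$ is not on $x=-1$, write the trajectory before $A$ as $\xi=\xi_0(s)$. As above, $g(A)\xi_0'(\eta)=0$. Leave it at $s=\eta-\varepsilon$, rise to $x=1$, and stay there until $B$. This changes $\Phi$ by $\frac12\int_{\eta-\varepsilon}^\eta I(\xi_0(s),s+2,s)\,ds$, and again $H_\eta(z)\ge0$.
\end{proof}

We say that $F$ is \emph{regular} if the following conditions hold both for the problem and for its reflection.
\begin{itemize}
\item[(R1)] Zero is a regular value of each of $P$, $I$, $I^-$, $I^+$, $I^\pm$.
\item[(R2)] Zero is a regular value of each of $(I,I_{\xi_0})$, $(I,I_{\xi_1})$, $(I,I_\eta)$.
\end{itemize}
Note that (R1) implies $P\not\equiv0$.

\begin{Lemma}\label{lem:regular}
The payoff $F+c_0x$ satisfies {\rm(R1)} for almost every $c_0$, and $F_c$ is regular for almost every $c\in\R^3$. If $d\ge2$, almost every polynomial of degree at most $d$ is regular.
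\end{Lemma}

\begin{proof}
Passing to $F_c$ adds an arbitrary affine function to $P$. Adding a positive constant increases each function in (R1). Now fix a point $(\xi_0,\xi_1,\bar\eta)$, and let $\bar\xi$ be the mean of $\xi$ on $[\xi_0,\xi_1]$ with weight $e^{-\lambda\xi/2}$. At this point, adding $\xi-\bar\xi$ leaves $I$ unchanged and increases $I_{\xi_0}$ and $I_{\xi_1}$. Adding $\eta-\bar\eta$ leaves $I$ unchanged and increases $I_\eta$. So the maps in (R1) are submersions in $c_0$, and those in (R2) are submersions in $c$. The parametric Sard theorem gives all three claims.
\end{proof}

\subsection{Time-Independent Payoffs}

\begin{Proposition}\label{prop:aut}
Let $F=F(x)$ satisfy {\rm(R1)}, and let $\lambda,\beta>0$. Every local solution consists of a segment, a constant arc, and a falling segment, some of which may be absent. There are at most $\binom{\lceil d/2\rceil+1}{2}+3d+3$ strict local solutions.
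\end{Proposition}

\begin{proof}
The branches are horizontal, and the only special times are $t_0$ and $T$. A shift of time gives $H(z+s(1,\dots,1))=e^{-\lambda s}H(z)$ for each of the four functions $H$. So the partial derivatives of $H$ sum to zero wherever $H=0$. By Lemma~\ref{lem:second}, an ordinary rising segment would give $H(z)=0$ and $\nabla H(z)=0$, contrary to (R1). By reflection there is no ordinary falling segment either.

Thus every segment starts at $t_0$ or ends at $T$, and by Proposition~\ref{prop:structure} the rest of the trajectory is constant. A rising segment cannot end at $T$, since falling during $[T-\varepsilon,T]$ instead would gain $2b\varepsilon-O(\varepsilon^2)$. This proves the first claim.

If $F$ is affine, so is $\Phi$, and there is at most one strict local solution. Assume that $F$ is not affine. For a local solution $\bar x$, put $w=\bar x(T)$.

\smallskip
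{\bf Case 1:} \emph{There is no constant arc.} At most one trajectory only falls, and at most one rises and then falls to $w=-1$. For the others, Lemma~\ref{lem:first}(b) shows that the switching time $\tau$ satisfies
\[
\int_\tau^Te^{-\lambda t}P(x_0-t_0+2\tau-t)\,dt-b=0.
\]
The left side is $e^{-\lambda\tau}p_1(\tau)+p_2(\tau)$, with polynomials of degree at most $d-1$, and it is nonzero at $\tau=T$. By Rolle's theorem it has at most $2d-1$ zeros. This case gives at most $2d+1$ solutions.

\smallskip
{\bf Case 2:} \emph{There is a constant arc, at a level $z$.} The pair $(z,w)$ determines $\bar x$. Since the branch is attracting, $z$ is one of the at most $d/2+1$ local maximum points of $V$ on $[-1,1]$. So at most $d+2$ solutions have $w=z$ or $w=-1$.

Let $-1<w<z$. We can vary $w$ with $z$ fixed. The derivative of $\Phi$ is then $e^{-\lambda(T+w)}\psi_z(w)$, where
\[
\psi_z(w)=\int_w^ze^{\lambda y}P(y)\,dy-\beta e^{\lambda w},\qquad\psi_z'(w)=-e^{\lambda w}F'(w).
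\]
At a local solution, $\psi_z$ changes sign from plus to minus. Hence $w$ lies in a maximal interval of increase of $F$ on $[-1,1]$, and for a given $z$ each such interval contains at most one $w$.

Let $y_1<\dots<y_k$ be the local maximum points of $F'$ on $[-1,1]$, so that $k\le\lceil d/2\rceil$. Every maximal interval of increase of $F$ or of $V$ contains one of them, because $F'=V'+\lambda\beta$. The level $z$ is the right end of a maximal interval of increase of $V$; assign to $z$ a point $y_j$ of that interval. Assign to $w$ the leftmost $y_i$ in its interval of increase of $F$. Since $F$ increases wherever $V$ does, and $w<z$, we have $i\le j$. The pair $(i,j)$ determines $(z,w)$. This gives at most $\binom{k+1}2$ further solutions.
\end{proof}

\begin{Proposition}\label{prop:cheb}
Let $T_d$ be the Chebyshev polynomial of degree $d\ge2$. Take $F=-T_d(-x)+\varepsilon x$, $a=\beta=1$, $\lambda=0$, $[t_0,T]=[0,5]$, and $x_0=-1$. For small $\varepsilon>0$ there are at least $\binom{\lfloor d/2\rfloor+1}2$ strict local solutions.
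\end{Proposition}

\begin{proof}
Put $k=\lfloor d/2\rfloor$. The polynomial $-T_d(-x)$ rises $k$ times from $-1$ to a nondegenerate interior maximum of height $1$. So for small $\varepsilon$, $F$ has nondegenerate maximum points $z_1<\dots<z_k$ in $(-1,1)$ with $F<F(z_j)$ on $[-1,z_j)$. For $i\le j$, the $i$th rising interval contains a point $w\in(-1,z_i)$ with $F(w)=F(z_j)-1$ and $F'(w)>0$.

Put $z=z_j$ and $D=F(z)-F$. Let $\bar x$ rise to $z$, stay there, and fall so as to reach $w$ at time $5$. Up to a constant, $J(y)=\int_0^5D(y)\,dt+y(5)$. Let $y$ be uniformly close to $\bar x$, and put $\omega=y(5)$ and $\mu=\max y$. We claim that
\begin{equation}\label{cheb}
\int_0^5D(y)\,dt\ge\int_{-1}^zD+\int_\omega^zD.
\end{equation}
If $\mu\ge z$, this follows from $|\dot y|\le1$, since $D>0$ on the range of $y$ except at $z$. Equality then requires that $y$ rise at full speed, stay at $z$, and fall at full speed. If $\mu<z$, then $D\ge D(\mu)>0$ on the range of $y$. The same argument applied to $D-D(\mu)$ gives
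\[
\int_0^5D(y)\,dt\ge(5-4)D(\mu)+\int_{-1}^\mu D+\int_\omega^\mu D.
\]
As $D(\mu)>2\int_\mu^zD$ for $\mu$ near $z$, inequality \eqref{cheb} is strict in this case.

Finally, $\omega\mapsto\omega+\int_\omega^zD$ has derivative $1-D(w)=0$ and second derivative $F'(w)>0$ at $w$. Hence $\bar x$ is a strict local solution, and there is one for each pair $i\le j$.
\end{proof}

\begin{Theorem}\label{thm:aut}
Let $d\ge2$. If $F$ does not depend on time, every strict local solution of $(FP)$ consists of a segment, a constant arc, and a segment, some of which may be absent. Moreover,
\[
\binom{\lfloor d/2\rfloor+1}{2}\le N_0(d)\le\binom{\lceil d/2\rceil+1}{2}+3d+3.
\]
The upper bound also holds for the number of disjoint wells. The lower bound is reached by problems with $\beta=1$ and $a>\lambda>0$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:strong}, finitely many strict local solutions are the centers of arbitrarily small disjoint wells. By Lemmas~\ref{lem:persist} and~\ref{lem:regular}, given finitely many wells, there is a nearby problem that satisfies the assumptions of Proposition~\ref{prop:aut} and has a strict local solution in each of them. This gives the upper bound. It also gives the first claim, because the trajectories of the stated form make up a closed set. For the lower bound, apply Proposition~\ref{prop:strong} and Lemma~\ref{lem:persist} to the example of Proposition~\ref{prop:cheb} to make $\lambda$ positive.
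\end{proof}

\subsection{Time-Dependent Payoffs}

In this subsection $d\ge3$. Put $n_d=d^4$ if $\lambda>0$, and $n_d=d^3$ if $\lambda=0$. The constants implied by $O(\cdot)$ in the upper bounds are absolute.

\begin{Proposition}\label{prop:segments}
If $F$ is regular, every local solution has $O(n_d)$ segments.
\end{Proposition}

\begin{proof}
Only $O(d^2)$ segments are not ordinary. By reflection, it suffices to bound the size of any finite family of ordinary rising segments. If $[\xi_0,\xi_1]\times\{\eta\}$ precedes $[\xi_0',\xi_1']\times\{\eta'\}$, then
\begin{equation}\label{order}
\xi_0<\xi_1\le\xi_0'<\xi_1',\qquad\eta<\eta'.
\end{equation}

{\bf Step 1:} \emph{Chains on curves.} Let $(\mathcal C,H)$ be one of the following six pairs:
\begin{itemize}
\item the plane curve $\{H=0\}$, where $H$ is $P(\xi,\eta)$, $I^-$, or $I^+$;
\item the space curve $\{I=I'=0\}$ with $H=I$, where $I'$ is $I_{\xi_0}$, $I_{\xi_1}$, or $I_\eta$.
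\end{itemize}
We claim that a chain in $\mathcal C$, at whose points $\nabla H\ge0$, has $O(n_d)$ elements.

By regularity, $\mathcal C$ is a one-dimensional manifold with a nonvanishing tangent field $W$. This field is the rotated gradient of $H$ in the plane and $\nabla I\times\nabla I'$ in space. Partition $\mathcal C$ according to the signs of the components of $W$, and then into connected components. Along each part, every coordinate is constant or strictly monotone. If a part contained two points of the chain, the components of $W$ would all be positive or all be negative on it. This is impossible, since at these points $\nabla H\cdot W=0$, $\nabla H\ge0$, and $\nabla H\ne0$.

To count the parts, choose a polynomial $Q$ of degree at most $d$ with $Q_\xi-\lambda Q/2=P$. Then
\[
I=e^{-\lambda(\xi_0+\eta)/2}\Big[e^{-\lambda(\xi_1-\xi_0)/2}Q(\xi_1,\eta)-Q(\xi_0,\eta)\Big].
\]
After positive factors are removed, the functions defining the partition are polynomials of degree $O(d)$ in at most three variables and one exponential. The exponential is absent if $\lambda=0$. Theorem~\ref{thm:Kh}(ii) gives $O(n_d)$ parts, which proves the claim.

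\smallskip
{\bf Step 2:} \emph{Segments that touch the boundary.} By \eqref{order} and Lemma~\ref{lem:second}, Step~1 applies to the segments with $H=I^-$ and to those with $H=I^+$. The function $e^{\lambda\eta}I^\pm(\eta)$ is a polynomial of degree less than $d$, nonzero by (R1). So fewer than $d$ segments have $H=I^\pm$.

\smallskip
{\bf Step 3:} \emph{Interior segments.} For the remaining segments $H=I$, whose zero set is a surface. We shorten each segment until it gives a point on one of the curves of Step~1. The function
\[
M(\xi_0,\xi_1,\eta)=\int_0^1g(\xi_0+s(\xi_1-\xi_0),\eta)\,ds
\]
is analytic on $\R^3$, and $I=(\xi_1-\xi_0)M$. By Lemma~\ref{lem:second}, the point $(\xi_0,\xi_1,\eta)$ of a segment lies in the closed set $\{M=0,\ \nabla M\ge0\}$. Among the points $(p,q,\eta)$ of this set with $\xi_0\le p\le q\le\xi_1$, choose one with the least $q-p$.

Suppose $p<q$. If all three partial derivatives of $M$ were positive there, the implicit function theorem would let us increase $p$ and decrease $q$ within the set. So one of them vanishes, and the point lies on one of the three space curves, with $\nabla I\ge0$. By \eqref{order}, the points obtained in this way form a chain. Hence there are $O(n_d)$ of them.

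Suppose $p=q$. Then $P=0$ and $\nabla P\ge0$ at $(p,\eta)$. List these points in the order of their segments and keep every second one. By \eqref{order} this gives a chain, so again there are $O(n_d)$ of them.
\end{proof}

\begin{Proposition}\label{prop:count}
If $F$ is regular, there are at most $2^{O(d^8)}$ strict local solutions, and at most $2^{O(d^3\log d)}$ if $\lambda=0$.
\end{Proposition}

\begin{proof}
Let $\bar x$ be a strict local solution with $n=O(n_d)$ segments. Call their end points \emph{vertices}. Outside its segments, $\bar x$ follows slow branches. Since the branches over a slab are disjoint, $\bar x$ is determined by its segments and by one branch for each slab that meets no segment. These branches can be chosen in $d^{O(d^2)}$ ways. It remains to count the lists of segments.

Call \emph{anchors} the points $(t_0,x_0)$ and $(T,\pm1)$, and the limits of the slow branches at the ends of their slabs. There are $O(d^3)$ anchors. Any other vertex is a corner between two segments, a terminal point with $|x|<1$, or a junction with a slow branch at a nonspecial time. Regard the coordinates of the vertices as unknowns, and impose the following equations.
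\begin{itemize}
\item A vertex that is an anchor for $\bar x$ equals that anchor.
\item Any other vertex satisfies those of the equations $t=T$, $x=1$, $x=-1$, $P=0$ that it satisfies for $\bar x$.
\item Each segment has the slope that it has for $\bar x$.
\item Each segment with no anchor end satisfies $\int g\,dt=0$, or $\int g\,dt=b$ if it ends at $T$.
\end{itemize}
By Lemma~\ref{lem:first}, the vertices of $\bar x$ solve this system. We claim that they form an isolated solution.

Otherwise, curve selection gives a nonconstant analytic curve of solutions starting there, with parameter $\sigma$. For small $\sigma$ the vertices keep their order and stay in the strip. Each junction stays on its branch or at its anchor. So we obtain feasible trajectories $x_\sigma\ne\bar x$ that tend to $\bar x$ in $W^{1,1}$ as $\sigma\downarrow0$. Let $\rho_i$ be the rate at which the line of the $i$th segment moves vertically. Then
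\[
\frac{d}{d\sigma}\Phi(x_\sigma)=\sum_i\rho_i\Big(\int_{{\rm segment}\ i}g\,dt-b_i\Big),
\]
where $b_i=b$ for a segment ending at $T$, and $b_i=0$ otherwise. If the segment has an anchor end, then $\rho_i=0$. If not, the bracket vanishes. So $\Phi(x_\sigma)$ is constant, contrary to strictness.

Only $d^{O(n_d)}$ systems can arise. Each has at most $4n$ unknowns. Its equations are polynomials of degree $O(d)$ in these and in at most $2n$ exponentials $e^{-\lambda t}$, one for each vertex. By Theorem~\ref{thm:Kh}(i), it has at most $2^{4n^2}d^{O(n_d)}$ isolated solutions. The factor $2^{4n^2}$ is absent if $\lambda=0$. Multiplying these counts gives the result.
\end{proof}

In the next construction, the trajectory may accept or decline each of $k^2$ short excursions from the lower boundary.

\begin{Proposition}\label{prop:many}
Let $k\ge1$, $\lambda=\beta=0$, $[t_0,T]=[0,k]$, $x_0=-1$, and
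\[
F=(1+x)(\varepsilon-S),\qquad S=\prod_{i=1}^k\Big(x-\frac i{k+1}\Big)^2+\prod_{j=0}^{k-1}(t-x-j)^2.
\]
If $\varepsilon>0$ is small enough and then $a$ is large enough, there are $2^{k^2}$ disjoint wells. In one of them, every trajectory vanishes at least $k^2-1$ times.
\end{Proposition}

\begin{proof}
The polynomial $S$ has $k^2$ zeros $(t_\nu,z_\nu)$, with $0<z_\nu<1$. The times $t_1<\dots<t_{k^2}$ are distinct multiples of $1/(k+1)$ in $(0,k)$. Put $h=1/(10k+10)$ and $E_\nu=[t_\nu-h,t_\nu+h]$. Choose $\varepsilon$ so that $S\ge2\varepsilon$ on $[0,k]\times[-1,1]$ outside the windows $E_\nu\times(0,1]$. The running cost $L=-F$ then satisfies $L\ge\varepsilon(1+x)$ outside the windows. Choose $C$ with $|L|\le C(1+x)$ on the whole rectangle, and $\mu>0$ with $C\mu^2<\varepsilon$. Let $a>2/h$ and $a>4C/(\varepsilon\mu h)$.

Put $m_\nu(x)=\max_{E_\nu}x$. For $\Sigma\subset\{1,\dots,k^2\}$, let $O_\Sigma$ be the set of $x\in\X$ with $m_\nu(x)>0$ for $\nu\in\Sigma$ and $m_\nu(x)<0$ for $\nu\notin\Sigma$. These sets are open, nonempty, and disjoint. Let $K_\Sigma$ be the compact set defined by the corresponding weak inequalities. To see that $O_\Sigma$ is a well, it suffices to show that no minimizer $x$ of $J$ on $K_\Sigma$ has $m_\nu(x)=0$ for some $\nu$.

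Suppose that $m_\nu(x)=0$. Choose $t'\in[t_\nu-3h,t_\nu-2h]$ with $1+x(t')\le\mu$ if possible, and put $t'=t_\nu-3h$ otherwise. Choose $t''\in[t_\nu+2h,t_\nu+3h]$ symmetrically. Over $[t',t'']$ the graph of $x$ avoids the windows and reaches the level $0$. So its cost there is at least $\varepsilon/a$. If one of the two choices was impossible, this cost is also at least $\varepsilon\mu h$.

Replace $x$ on $[t',t'']$ by the smallest feasible function with the same end values. The new trajectory $y$ equals $-1$ on $E_\nu$, and its cost on $[t',t'']$ is at most
\[
\frac{C}{2a}\Big[(1+x(t'))^2+(1+x(t''))^2\Big].
\]
This is less than $\varepsilon/a$ if both choices were possible, and it is always less than $\varepsilon\mu h$. Thus $J(y)<J(x)$. If $\nu\notin\Sigma$, then $y\in K_\Sigma$, which is a contradiction.

If $\nu\in\Sigma$, take an interval around $t_\nu$ in the interior of $E_\nu$, independent of $a$, on which $S(t,z_\nu)\le\varepsilon/2$. Let $y$ rise at full speed to $z_\nu$, stay there during this interval, and fall back to $-1$. The stay lowers the cost by a fixed amount, while the two transitions cost at most $4C/a$. For large $a$ we again obtain a better element of $K_\Sigma$.

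For the last claim, let $\Sigma$ consist of the even indices.
\end{proof}

\begin{Theorem}\label{thm:gen}
There is an absolute constant $C$ such that the following holds for $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$.
\begin{itemize}
\item[\rm(a)] One has $2^{k^2}\le N(d)\le2^{Cd^8}$. Problems with $\lambda=0$ have at most $2^{Cd^3\log d}$ strict local solutions. Both upper bounds also hold for the number of disjoint wells.
\item[\rm(b)] For fixed parameters and almost every $F$ of degree at most $d$, every local solution has at most $Cd^4$ segments, and at most $Cd^3$ if $\lambda=0$. Some regular problem has a local solution with at least $k^2-d$ segments.
\end{itemize}
The lower bounds are reached by problems with $\beta=1$ and $a>\lambda>0$.
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:strong}, finitely many strict local solutions give equally many disjoint wells. By Lemmas~\ref{lem:persist} and~\ref{lem:regular}, finitely many disjoint wells give at least as many strict local solutions of a regular problem with the same $\lambda$. So Proposition~\ref{prop:count} yields the upper bounds in (a). Those in (b) follow from Lemma~\ref{lem:regular} and Proposition~\ref{prop:segments}.

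The payoff in Proposition~\ref{prop:many} has degree $2k+1\le d$. By Lemmas~\ref{lem:persist} and~\ref{lem:regular}, we may make $\lambda$ and $\beta$ small and positive, and then perturb $F$ so that it is regular, $P(\cdot,0)\not\equiv0$, and each well contains a strict local solution. Dividing the payoff by $\beta$ gives $\beta=1$. This proves the lower bound in (a). One of these solutions has at least $k^2-1$ zeros. At most $d-1$ of them lie on $\Gamma$, and the others lie on distinct segments. This proves the lower bound in (b).
\end{proof}

\section{An Optimal Control Problem with Two State Variables}\label{sec:two}

Write $s=1-t$, and consider two copies of the system \eqref{system}:
\begin{equation}\label{two}
\begin{gathered}
\mbox{Minimize}\quad J=\int_0^1L\,dt,\qquad L=(10^4s-x)\,(x^2+y^2-s^2)^2\,(y-s)^2,\\
\dot x=-2u,\quad\dot y=-2v,\quad|u|,|v|\le1,\quad|x|,|y|\le1,\quad(x(0),y(0))=(0,1).
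\end{gathered}
\end{equation}
Local solutions and wells are defined as before. The feasible set is compact and $J$ is continuous on it. Motion on the shrinking circle $x^2+y^2=s^2$ costs nothing. The next lemma shows that a passage through its center costs more than can be gained afterwards.

\begin{Lemma}\label{lem:origin}
A feasible trajectory with $J<0$ never passes through $(0,0)$, and it has $x(1)>0$.
\end{Lemma}

\begin{proof}
At some time $L<0$, and at that time $x>10^4s$. Hence $x(1)\ge x-2s>0$.

Suppose that the trajectory is at the origin when $s=\sigma$. Then $\sigma>0$, and $|x|,|y|\le2|s-\sigma|$ at all times. In particular, $L\ge0$ for $s\ge\sigma$. For $3\sigma/4\le s\le\sigma$ we have
\[
10^4s-x\ge5000\sigma,\qquad s^2-x^2-y^2\ge\sigma^2/16,\qquad s-y\ge\sigma/4.
\]
So $L\ge\sigma^7$ there, and this interval contributes at least $\sigma^8/4$ to $J$. Negative values of $L$ occur only for $s<2\sigma/10^4$, where
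\[
L\ge-2\sigma(8\sigma^2)^2(2\sigma)^2=-512\sigma^7.
\]
Thus $J\ge(0.25-0.1024)\sigma^8>0$, a contradiction.
\end{proof}

\begin{Theorem}\label{thm:two}
The problem \eqref{two} has infinitely many disjoint wells, and the costs of its local solutions take infinitely many values.
\end{Theorem}

\begin{proof}
Consider a trajectory with $J<0$. By Lemma~\ref{lem:origin}, $x+iy$ has a continuous argument that starts at $\pi/2$ and ends in $(2\pi k-\pi/2,2\pi k+\pi/2)$ for some integer $k$. This integer is locally constant. So the set $\{J<0\}$ is a disjoint union of open sets $O_k$, and $J=0$ on the boundary of each. Every nonempty $O_k$ is therefore a well.

Let $k\ge0$ and $\sigma=e^{-2\pi k}$. Follow the spiral $x+iy=is\,e^{-i\ln s}$, whose speed is $\sqrt2$, until $s=\sigma$. Then follow $(x,y)=(\sigma-s,s)$ until $s=\sigma/(10^4+1)$, and stay at the point reached. This trajectory is feasible. It has $L=0$ during the first two stages and $L<0$ during the last, so it belongs to $O_k$.

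Let $J_k<0$ be the least cost in $O_k$; it is the cost of a local solution. For each $\delta>0$, the compact set $\{J\le-\delta\}$ meets only finitely many of the disjoint open sets $O_k$ that cover it. Hence $J_k\to0$ as $k\to\infty$, and the numbers $J_k$ take infinitely many values.
\end{proof}

\section{Conclusions}\label{sec:concl}

A bound independent of the parameters, of the kind stated in \cite{HYY}, holds for the strict local solutions and the disjoint wells of $(FP)$ with any polynomial payoff. The best bound is $d^2/8+O(d)$ for time-independent payoffs, and it is at least exponential in $d^2$ for time-dependent ones. With a second state variable, even a single polynomial problem can have infinitely many disjoint wells.

Our bounds for time-dependent payoffs do not match. Even for $\lambda=0$, the logarithm of the largest number of strict local solutions is only placed between constant multiples of $d^2$ and $d^3\log d$. It also remains open whether a polynomial problem with two state variables can have infinitely many strict local solutions.

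\end{document}
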